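# Comparing Transportable Experiments by a Coordinate Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the design of an experiment that is run on a source population but is meant to estimate the Average Treatment Effect (ATE) on a target population. Phan, Arbour, Dimmery and Rao showed that rerandomizing on importance-weighted covariates (Target Balance) gives an asymptotic variance no larger than rerandomizing on unweighted covariates (Source Balance). We give a short, self-contained proof of this theorem that computes neither variance. In the Gaussian limit, swapping two coordinates reduces the comparison to a pointwise inequality. The proof needs only second moments of the covariates and of the weighted data. It also identifies the cases of equality and orders the tails of the two limit laws.

## 1 Introduction

The people who take part in an experiment are often not the people for whom its answer is wanted. A drug is tested on volunteers and prescribed to all patients. A product change is tested on frequent visitors and released to everyone. Importance weights can remove the resulting bias, but they change which assignments should count as balanced, because a heavily weighted unit moves the estimate more than a lightly weighted one.

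Phan et al. (2021) therefore proposed balancing the weighted covariates. Their main result (their Theorem 4) is that, under a linear outcome model and at a common rejection probability, this is asymptotically at least as precise as balancing the unweighted covariates. Their proof imports the variance formula of Li et al. (2018), rewrites the two multiple correlations in it as least-squares problems, and compares the almost sure limits of those problems. We replace these three steps with one symmetry argument.

**Contributions.** We prove the comparison without quoting any result on rerandomization.

- In Section 5.2.2 we give a swapping inequality for Gaussian vectors (Lemma 2) and deduce Theorem 4 of Phan et al. in every dimension, under weaker moment conditions (Theorem 3). We also prove the central limit theorem that we use (Lemma 1). The whole proof consists of Eq. (3) and Appendix C.1.
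- The same inequality tells us when the improvement is strict, and shows that it holds for every two-sided tail probability (Corollary 1).
- For completeness, Sections 5.1 and 5.2.1 recover their results on unbiasedness and on finite-sample optimality for $d=1$ (Theorems 1 and 2). The main proof does not depend on these.

## 2 Problem Setting

A unit has covariates $X\in\mathbb R^d$ and potential outcomes $Y=(Y^0,Y^1)$. The source and target densities are $p_S$ and $p_T$. The units $(X_i,Y_i)$, $i\ge1$, are independent draws from the source, and $\mathbf X,\mathbf Y$ collect the first $n$ of them. Expectations over units refer to the source unless marked $\mathbb E^T$. The estimand is $\tau=\mathbb E^T[Y^1-Y^0]$.

**Assumption 1.** $p_S(Y\mid X)=p_T(Y\mid X)$.

**Assumption 2.** $p_S(x)>0$ wherever $p_T(x)>0$, and the weight $W=p_T(X)/p_S(X)$ is known.

**Assumption 3.** For $k\in\{0,1\}$, $Y^k=\beta_k^\top X+\mathcal E^k$ with $\mathbb E[\mathcal E^k\mid X]=0$.

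**Assumption 4.** $X$, $WX$, $WY^0$ and $WY^1$ have finite second moments. The matrices $\Sigma=\operatorname{cov}(X)$ and $\tilde\Sigma=\operatorname{cov}(WX)$ are invertible.

These assumptions cover the setting of Phan et al.

- They require eighth moments of $X$, $Y$ and $W$. By Cauchy–Schwarz, fourth moments already give ours.
- Invertibility is implicit in their designs. If $\Sigma$ or $\tilde\Sigma$ is singular, the corresponding Mahalanobis distance is undefined for every $n$.
- They describe the errors as having mean zero, and their proof also takes the error to be independent of the covariates. We need only a zero conditional mean. Section 6 shows that the theorem fails if only the unconditional mean is zero.

If the model and the designs use features $\psi(X)$ in place of $X$, the proofs are unchanged.

Throughout, $n$ is even and $n/2$ units are treated. Let $A_i\in\{0,1\}$ be the treatment indicator, $Z_i=2A_i-1$ and $\mathbf Z=(Z_1,\dots,Z_n)$. The estimator is

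$$
\hat\tau=\frac2n\sum_{i=1}^n W_i\{A_iY_i^1-(1-A_i)Y_i^0\}.\tag{1}
$$

We write $\beta=(\beta_0+\beta_1)/2$, $\tilde X=WX$ and $\tilde{\mathcal E}=W(\mathcal E^0+\mathcal E^1)/2$. For any unit-level variable $\xi$, its *imbalance* is

$$
G_n(\xi)=\frac1{\sqrt n}\sum_{i=1}^n Z_i\xi_i .
$$

## 3 Two Designs for Transportation

Under *complete randomization*, $\mathbf Z$ is uniform on the sign vectors with sum zero, independently of the data. A subscript $\mathbf Z$ refers to this distribution with the data held fixed. The Mahalanobis distance of $\xi$ is

$$
M_n(\xi)=G_n(\xi)^\top\operatorname{cov}_{\mathbf Z}(G_n(\xi))^{-1}G_n(\xi).\tag{2}
$$

A *balance condition* is a function $\rho(\mathbf X,\mathbf Z)\in\{0,1\}$ that accepts at least one assignment. Rerandomization redraws $\mathbf Z$ until $\rho=1$, so it is complete randomization conditioned on $\rho=1$. We call $\rho$ *symmetric* if it is unchanged when $\mathbf Z$ is replaced by $-\mathbf Z$.

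**Definition 1 (Target and Source Balance; Phan et al., 2021).** Given thresholds $a_{T,n}$ and $a_{S,n}$, which may depend on $\mathbf X$, let

$$
\phi_T=\mathbf 1\{M_n(\tilde X)<a_{T,n}\},\qquad \phi_S=\mathbf 1\{M_n(X)<a_{S,n}\}.
$$

Both conditions are symmetric. We say that a condition has *limiting rejection probability* $\alpha\in[0,1)$ if its acceptance probability under $\mathbb P_{\mathbf Z}$ tends to $1-\alpha$ almost surely. This includes the original definition, which sets the acceptance probability to exactly $1-\alpha$. It also allows the rounding that a finite set of assignments may require.

## 4 Related Work

Our proof draws on work about generalization, about rerandomization, and on two classical arguments in probability.

**Generalization.** Assumption 1 is the S-admissibility condition of Pearl and Bareinboim (2011). Stuart et al. (2011) use weights to generalize trials that have already been run. Phan et al. (2021) bring the weights into the design. The three theorems below are theirs, up to the weaker hypotheses. So is the observation that the weighted outcome is linear in $\tilde X$ up to noise. Theirs is the only earlier proof of Theorem 3 that we know.

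**Rerandomization.** Morgan and Rubin (2012) prove unbiasedness from sign symmetry. Assuming normality and additive effects, they show that rerandomization multiplies the variance by $1-(1-v)R^2$. Here $R^2$ is a squared multiple correlation and $v$ is a ratio of chi-squared probabilities. Li et al. (2018) establish this formula asymptotically without those assumptions, and Wang and Li (2023) obtain an analogue for best-choice rerandomization.

We do not use the formula, but we keep three ideas from this literature: conditioning the Gaussian limit (Proposition 2 of Li et al.), rotating a standard Gaussian vector, and noting that an uncorrelated Gaussian residual is unaffected by the conditioning. Writing the estimation error as a signed sum, as in Eq. (3), is also standard (see Harshaw et al., 2024). The equality case and the tail ordering in Corollary 1 could alternatively be obtained by combining the $R^2$ comparison of Phan et al. with Corollary 2 and Theorem 2 of Li et al.

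**Classical tools.** Lemma 1 is a case of the finite population central limit theorem, and our proof follows the coupling idea of Hájek (1960). Lemma 2 adapts the usual proof of Chebyshev's inequality for oppositely ordered functions (Hardy et al., 1952) to an exchangeable pair. Theorem 2 uses the Neyman–Pearson argument. Our contribution is the direct comparison of the two designs through Lemma 2.

## 5 Analysis

Let $\tau_n=\frac1n\sum_iW_i(Y_i^1-Y_i^0)$, which does not depend on the assignment. Substituting $A_i=(1+Z_i)/2$ in Eq. (1) gives $\hat\tau=\tau_n+\frac1n\sum_iZ_iW_i(Y_i^1+Y_i^0)$. By Assumption 3,

$$
D_n:=\frac{\sqrt n}{2}(\hat\tau-\tau_n)=\beta^\top G_n(\tilde X)+G_n(\tilde{\mathcal E}).\tag{3}
$$

Section 5.1 uses this identity for the expectation and Section 5.2 uses it for the variance. All proofs are in the supplement.

### 5.1 Expectation

The right side of Eq. (3) is odd in $\mathbf Z$, so a symmetric condition introduces no bias.

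**Theorem 1.** *Under any symmetric balance condition, and in particular under Target Balance, $\mathbb E[\hat\tau]=\tau$.*

### 5.2 Variance

#### 5.2.1 Finite Sample Comparison for $d=1$

With one covariate, Target Balance keeps the assignments for which the first term of Eq. (3) is smallest in absolute value. No symmetric condition that accepts at least as often does better.

**Theorem 2.** *Let $d=1$ and fix $\mathbf X=\mathbf x$. If $\rho$ is symmetric and $\mathbb P_{\mathbf Z}(\rho=1)\ge\mathbb P_{\mathbf Z}(\phi_T=1)>0$, then*

$$
\operatorname{var}_{\phi_T}(\hat\tau\mid\mathbf x)\le\operatorname{var}_{\rho}(\hat\tau\mid\mathbf x),
$$

*where the variances are over the outcomes and the accepted assignment.*

#### 5.2.2 Asymptotic Comparison for $d\ge1$

We now hold both covariates and outcomes fixed. Following the convention that Phan et al. take from Li et al. (2018), $\text{as-var}_\rho(\hat\tau\mid\mathbf X,\mathbf Y)$ is the variance of the limit law of $\sqrt n(\hat\tau-\tau_n)$ under the condition $\rho$. We write $\Rightarrow$ for convergence in distribution.

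The first lemma lets us replace imbalances by Gaussian vectors.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent copies of a square-integrable random vector $\xi$. For almost every realization of the sequence, under complete randomization,*

$$
G_n(\xi)\Rightarrow\mathcal N(0,\operatorname{cov}(\xi))\qquad\text{and}\qquad\operatorname{cov}_{\mathbf Z}(G_n(\xi))\to\operatorname{cov}(\xi).
$$

In the limit, the standardized imbalances of $\tilde X$ and $X$ become standard Gaussian vectors $U$ and $V$. Eq. (3) becomes $b^\top U$ plus independent noise, for a fixed vector $b$. Target Balance confines $U$ to a ball, and Source Balance confines $V$ to the same ball. The second lemma says that $b^\top U$ is better controlled by confining $U$ itself.

**Lemma 2 (Swapping).** *Let $U$ and $V$ be jointly Gaussian, each with law $\mathcal N(0,I_d)$. Let $b\in\mathbb R^d$ and $0<a\le\infty$. Let $h\ge0$ be even and nondecreasing on $[0,\infty)$, with $\mathbb E\,h(b^\top U)<\infty$. Then*

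$$
\mathbb E\big[h(b^\top U)\,\big|\,\|U\|^2<a\big]\le\mathbb E\big[h(b^\top U)\,\big|\,\|V\|^2<a\big].
$$

The reason is that, in a suitable basis, $b^\top U$ is correlated with at most one coordinate of $V$. After scaling, the two can trade places without disturbing the other coordinates of $V$. Taking $h(s)=s^2$ gives the main theorem.

**Theorem 3 (Theorem 4 of Phan et al., 2021).** *Suppose Assumptions 1–4 hold and $\phi_T,\phi_S$ have the same limiting rejection probability $\alpha\in[0,1)$. Then, almost surely, $\sqrt n(\hat\tau-\tau_n)$ has a limit law under each design, and*

$$
\text{as-var}_{\phi_T}(\hat\tau\mid\mathbf X,\mathbf Y)\le\text{as-var}_{\phi_S}(\hat\tau\mid\mathbf X,\mathbf Y).
$$

The proof gives some further information.

**Corollary 1.** *In the setting of Theorem 3, the following hold almost surely.*

1. *Equality holds if and only if $\alpha=0$ or $W\beta^\top X$ is almost surely an affine function of $X$.*
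2. *If $L_T$ and $L_S$ have the two limit laws, then $\mathbb P(|L_T|>t)\le\mathbb P(|L_S|>t)$ for every $t\ge0$.*
3. *The asymptotic variance under Target Balance is at most that under complete randomization.*
4. *Under each design, $n\operatorname{var}(\hat\tau\mid\mathbf X,\mathbf Y)$ converges to the asymptotic variance.*

## 6 Examples

Let $X$ be uniform on $[1,2]$ in the source, and let $p_T(x)=2x/3$ on the same interval. Then $W=2X/3$ and $\tilde X=2X^2/3$. Fix $0<\alpha<1$.

**Linear Model.** Let $Y^0=Y^1=X$. Then $W\beta X=2X^2/3$ is not affine in $X$, so Target Balance is strictly better by Corollary 1.

**Errors Centered Only Unconditionally.** Let $Y^0=Y^1=3/2=X+(3/2-X)$. The error $3/2-X$ has mean zero, but its conditional mean is not zero. Now $WY^k=X$, so $D_n=G_n(X)$. The proofs of Theorem 3 and of part 1 of Corollary 1 apply with $X$ and $\tilde X$ interchanged and with no noise. Since $X$ is not affine in $\tilde X$, Source Balance is strictly better. The conditioning in Assumption 3 therefore cannot simply be dropped.

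## 7 Conclusion

The advantage of Target Balance follows from two facts. Imbalances are asymptotically Gaussian, and a linear function of a standard Gaussian vector is controlled at least as well by truncating that vector as by truncating another one jointly Gaussian with it. The second fact is proved by swapping two coordinates, so the comparison needs no variance formula and no regression.

---

# Supplement

Appendices A, B and C contain the proofs for Sections 5.1, 5.2.1 and 5.2.2, and can be read independently. The only outside results used are the strong law of large numbers and textbook facts about weak convergence and Gaussian vectors.

## A Proofs of Section 5.1

**Proof of Theorem 1.** Given the data, the accepted $\mathbf Z$ has the same law as $-\mathbf Z$. So Eq. (3) gives $\mathbb E[\hat\tau\mid\mathbf X,\mathbf Y]=\tau_n$. By Assumption 1, the function $\delta(x)=\mathbb E[Y^1-Y^0\mid X=x]$ is the same in both populations. By Assumption 2,

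$$
\mathbb E[\tau_n]=\mathbb E[W\delta(X)]=\mathbb E^T[\delta(X)]=\tau.\qquad\square
$$

## B Proofs of Section 5.2.1

**Proof of Theorem 2.** Let $B=\frac2n\sum_iZ_iw_ix_i$ and $\sigma_k^2(x)=\operatorname{var}(Y^k\mid X=x)$. Given $\mathbf x$ and $\mathbf Z$, the mean of $\hat\tau$ is $\beta B$ plus a term free of $\mathbf Z$. Its variance is $\frac4{n^2}\sum_iw_i^2\{A_i\sigma_1^2(x_i)+(1-A_i)\sigma_0^2(x_i)\}$. Under a symmetric condition, $B$ has mean $0$ and each $A_i$ has mean $1/2$. Hence

$$
\operatorname{var}_\rho(\hat\tau\mid\mathbf x)=\beta^2\,\mathbb E_{\mathbf Z}[B^2\mid\rho=1]+\frac2{n^2}\sum_iw_i^2\{\sigma_0^2(x_i)+\sigma_1^2(x_i)\}.
$$

Only the first term depends on $\rho$. Since $d=1$, we have $\phi_T=\mathbf 1\{B^2<c\}$ for some finite $c$, so $(B^2-c)(\rho-\phi_T)\ge0$ pointwise. Let $m=\mathbb E_{\mathbf Z}[B^2\mid\phi_T=1]$, and note that $m\le c$. Then

$$
\mathbb E_{\mathbf Z}[(B^2-m)\rho]=\mathbb E_{\mathbf Z}[(B^2-m)(\rho-\phi_T)]\ge(c-m)\,\mathbb E_{\mathbf Z}[\rho-\phi_T]\ge0 .
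$$

Thus $\mathbb E_{\mathbf Z}[B^2\mid\rho=1]\ge m$. $\square$

## C Proofs of Section 5.2.2

### C.1 The Main Theorem

**Proof of Lemma 1.** By the strong law, the averages of $\xi_i$ and of $\xi_i\xi_i^\top$ converge almost surely to their expectations. Fix a realization for which they do. Comparing consecutive averages gives $\|\xi_n\|^2/n\to0$, and hence $\max_{i\le n}\|\xi_i\|^2/n\to0$.

Fix a vector $t$ and put $u_i=t^\top(\xi_i-\bar\xi_n)/\sqrt n$, where $\bar\xi_n$ is the sample mean. Since $\sum_iZ_i=0$, we have $t^\top G_n(\xi)=\sum_iu_iZ_i$. Moreover,

$$
\sum_iu_i=0,\qquad\sum_iu_i^2\to s^2:=t^\top\operatorname{cov}(\xi)\,t,\qquad\max_i|u_i|\to0 .
$$

Let $Z_1',\dots,Z_n'$ be independent fair signs. The sum $\sum_iu_iZ_i'$ has variance $\sum_iu_i^2\to s^2$. Its characteristic function at $1$ is $\prod_i\cos u_i$, which tends to $e^{-s^2/2}$ because $\log\cos u=-u^2/2+O(u^4)$.

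Let $K=\sum_iZ_i'$, and flip a uniformly chosen set of $|K|/2$ of the majority signs. The result has sum zero and a permutation-invariant law, so we may take it as $\mathbf Z$. The differences $H_i=Z_i-Z_i'$ are exchangeable and satisfy $\sum_iH_i^2=2|K|$. Since $\mathbb E|K|\le\sqrt n$, we get $\mathbb EH_1^2\le2/\sqrt n$. Using $\sum_iu_i=0$ and $|\mathbb EH_1H_2|\le\mathbb EH_1^2$,

$$
\mathbb E\Big(\sum_iu_iH_i\Big)^2=(\mathbb EH_1^2-\mathbb EH_1H_2)\sum_iu_i^2\le\frac4{\sqrt n}\sum_iu_i^2\to0 .
$$

So the variance of $t^\top G_n(\xi)$ also tends to $s^2$, and its characteristic function at $1$ also tends to $e^{-s^2/2}$. As $t$ was arbitrary, the covariance matrices converge, and Lévy's continuity theorem gives the Gaussian limit. $\square$

**Proof of Lemma 2.** The case $b=0$ is trivial. Otherwise, rescale the argument of $h$ so that $\|b\|=1$. Applying separate orthogonal maps to $U$ and $V$ preserves the hypotheses and both norms. Choose the first map so that $b^\top U$ becomes $U_1$. Choose the second so that $\mathbb E[U_1V]=(r,0,\dots,0)^\top$ for some $r$.

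Now $(V_2,\dots,V_d)$ is uncorrelated with $(U_1,V_1)$, and therefore independent of it. The pair $(U_1,V_1)$ is centered Gaussian with equal variances. So, with $R=V_2^2+\dots+V_d^2$ (zero if $d=1$),

$$
(U_1,V_1,R)\quad\text{and}\quad(V_1,U_1,R)\quad\text{have the same law.}
$$

As $|s|$ grows, $h(s)$ cannot decrease and $\mathbf 1\{s^2+R<a\}$ cannot increase. Therefore, pointwise,

$$
\big(h(U_1)-h(V_1)\big)\big(\mathbf 1\{V_1^2+R<a\}-\mathbf 1\{U_1^2+R<a\}\big)\ge0.\tag{4}
$$

Take expectations, swap $U_1$ and $V_1$ in the terms containing the second indicator, and divide by $2$. This gives

$$
\mathbb E\big[h(U_1)\mathbf 1\{\|V\|^2<a\}\big]\ge\mathbb E\big[h(V_1)\mathbf 1\{\|V\|^2<a\}\big]=\mathbb E\big[h(U_1)\mathbf 1\{\|U\|^2<a\}\big],
$$

where the equality holds because $U$ and $V$ have the same law. Divide by $\mathbb P(\|V\|^2<a)=\mathbb P(\|U\|^2<a)>0$. $\square$

**Proof of Theorem 3.** Apply Lemma 1 to $\xi=(\tilde X,X,\tilde{\mathcal E})$, which is square-integrable by Assumptions 3 and 4. Fix a data sequence for which the lemma's conclusions hold and both acceptance probabilities tend to $1-\alpha$. Almost every sequence qualifies. Under complete randomization,

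$$
\big(G_n(\tilde X),\,G_n(X),\,G_n(\tilde{\mathcal E})\big)\Rightarrow\big(\tilde\Sigma^{1/2}U,\ \Sigma^{1/2}V,\ N\big),
$$

where $(U,V,N)$ is centered Gaussian and $U,V$ each have law $\mathcal N(0,I_d)$. Since $\mathbb E[\tilde{\mathcal E}\mid X]=0$, the variable $\tilde{\mathcal E}$ is uncorrelated with $\tilde X$ and $X$. Hence $N$ is independent of $(U,V)$.

The covariance matrices in Eq. (2) converge to the invertible matrices $\tilde\Sigma$ and $\Sigma$. Put $b=\tilde\Sigma^{1/2}\beta$ and $D=b^\top U+N$. By Eq. (3) and the continuous mapping theorem,

$$
\big(D_n,\ M_n(\tilde X),\ M_n(X)\big)\Rightarrow\big(D,\ \|U\|^2,\ \|V\|^2\big).\tag{5}
$$

Choose $a\in(0,\infty]$ with $\mathbb P(\|U\|^2<a)=1-\alpha$, and note that $\mathbb P(\|U\|^2=a)=0$. The events $\{\phi_T=1\}$ and $\{M_n(\tilde X)<a\}$ are nested, and both have probability tending to $1-\alpha$. So the probability of their symmetric difference tends to $0$. By Eq. (5), for every bounded continuous $f$,

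$$
\mathbb E_{\mathbf Z}[f(D_n)\mid\phi_T=1]\to\mathbb E\big[f(D)\,\big|\,\|U\|^2<a\big].
$$

The same argument applies to $\phi_S$, with the event $\{\|V\|^2<a\}$ and the same $a$. Thus both limit laws exist. They have mean zero, because negating $(U,V,N)$ preserves its law and both events.

Finally, $\sqrt n(\hat\tau-\tau_n)=2D_n$, and $N$ is centered and independent of $(U,V)$. Lemma 2 with $h(s)=s^2$ gives

$$
\begin{aligned}
\tfrac14\,\text{as-var}_{\phi_T}(\hat\tau\mid\mathbf X,\mathbf Y)&=\mathbb E\big[(b^\top U)^2\,\big|\,\|U\|^2<a\big]+\mathbb EN^2\\
&\le\mathbb E\big[(b^\top U)^2\,\big|\,\|V\|^2<a\big]+\mathbb EN^2=\tfrac14\,\text{as-var}_{\phi_S}(\hat\tau\mid\mathbf X,\mathbf Y).\qquad\square
\end{aligned}
$$

### C.2 Further Consequences

**Proof of Corollary 1.** We keep the notation of Appendix C.1.

*Part 1.* If $\alpha=0$ or $\beta=0$, then equality and the stated condition both hold. Otherwise $a<\infty$ and $b\ne0$. Equality then holds exactly when the product in Eq. (4), with $h(s)=s^2$, vanishes almost surely.

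If $|r|=1$, then $U_1=\pm V_1$ and the product vanishes. If $|r|<1$, then $(U_1,V_1)$ has a positive density on the plane. The event $\{U_1^2>a,\ V_1^2<a/2,\ R<a/2\}$ then has positive probability, and the product is positive on it.

Now $|r|=1$ exactly when $b^\top U$ is almost surely a linear function of $V$. The vectors $(b^\top U,\Sigma^{1/2}V)$ and $(\beta^\top\tilde X,X)$ have the same covariance matrix. So $|r|=1$ exactly when $\operatorname{var}(\beta^\top\tilde X-c^\top X)=0$ for some $c\in\mathbb R^d$.

*Part 2.* Let $h(s)=\mathbb P(|s+N|>t/2)$, which is even and bounded. If $N=0$, it is clearly nondecreasing on $[0,\infty)$. Otherwise $h'(s)=q(t/2-s)-q(t/2+s)\ge0$ for $s\ge0$, where $q$ is the Gaussian density of $N$. Since $N$ is independent of $(U,V)$, the two sides of Lemma 2 are $\mathbb P(|L_T|>t)$ and $\mathbb P(|L_S|>t)$.

*Part 3.* Apply Lemma 2 with $h(s)=s^2$ and an independent copy of $U$ in place of $V$. The right side becomes $\mathbb E(b^\top U)^2$. Adding $\mathbb EN^2$ gives $\mathbb ED^2$, which is one quarter of the asymptotic variance under complete randomization.

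*Part 4.* Under complete randomization, Lemma 1 gives $D_n^2\Rightarrow D^2$ and $\mathbb E_{\mathbf Z}D_n^2\to\mathbb ED^2$. Hence $D_n^2$ is uniformly integrable. It remains so after conditioning on events whose probabilities are bounded away from zero. The second moment of $D_n$ therefore converges to that of its limit law under each design, and its mean is zero by symmetry. $\square$
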